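# Line-by-Line Convergence of Distributed Convexified Optimal Power Flow with Polylogarithmic Dependence on Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed algorithms for optimal power flow (OPF) stop when every bus agrees with its neighbors, so the worst line sets their running time. This paper studies how that time scales with the number $N$ of buses. We consider feasible convex problems with compact local sets and $m$ pairwise equality constraints on normalized shared variables. This class includes the distributed semidefinite relaxation of OPF. With constant penalties chosen from the network alone, the scheduled-asynchronous algorithm can need order $\sqrt N$ iterations to reach a mismatch of order $1/\log N$. We design a variant in which each penalty grows with its own price. Given a bound $C\ge 2\eta$ on the cost range, it brings every mismatch below $\varepsilon$, with cost at most $\eta$ above the optimum, in $O(\varepsilon^{-1}\log(mC/\eta))$ rounds. With $O(\log(C/\eta))$ times as many rounds, it also computes prices at which the lost opportunity costs of all buses add up to at most $\eta$. Each round uses one exact local solve and a constant number of real numbers per constraint. The bounds hold on every topology and need neither strong convexity nor Slater's condition. We also prove that any distributed algorithm needs, in the worst case, order $\varepsilon^{-1}\log(\varepsilon N)$ rounds, even for OPF on radial networks, and that computing the prices needs order $\varepsilon^{-1}\log(C/\eta)$ rounds.

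## I. Introduction

In the optimal power flow (OPF) problem, an operator looks for the cheapest dispatch compatible with the physics and the operating limits of a network. Distributed methods are attractive because the work of a bus per iteration does not grow with the network. This helps only if the number of iterations also stays moderate. Moreover, the guarantee has to hold at each location. A small average error leaves room for one overloaded line, and a small total cost leaves room for one badly dispatched generator. This paper asks how many rounds of neighbor-to-neighbor communication it takes until every line and every bus is accurate.

*Literature review:* The semidefinite programming (SDP) relaxation of OPF [2] is often decomposed with the alternating direction method of multipliers (ADMM), see e.g. [3]. Chang, Cortés and Martínez [1] propose the scheduled-asynchronous algorithm, in which adjacent buses take turns according to an acyclic orientation. A sequential ADMM for consensus appears earlier in [4]. The work [1] uses a bus-by-bus stopping test, reports iteration counts that grow with the network, and observes that line-dependent penalties help. It leaves open the convergence rate and the choice of penalties. Standard rates for ADMM [4], [5], [6] involve Euclidean norms over the whole network, which give bounds polynomial in $N$ for the worst line. Rules that adapt the penalties edge by edge are studied in [7].

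Exponential multiplier updates are classical [8]. Sherman [9] weights a primal quadratic by the dual variables to solve $\ell_\infty$ problems at rate $\tilde O(1/\varepsilon)$, and [10] improves the count for box-simplex games to $O(\varepsilon^{-1}\log m)$. These methods normalize the dual vector globally at each step. We borrow Sherman's weighting idea, which [11] has recently used in a local algorithm for bipartite matching.

In distributed computing, bounds independent of the diameter are known for packing and covering linear programs [12] and for mixed ones [13]. The work [14] treats max-min linear programs by averaging solutions computed on large neighborhoods. Our lower bound in $N$ adapts the high-girth arguments of [12], [14]. Using unbounded messages, [15] finds locally optimal labelings of bounded-degree graphs in polylogarithmically many rounds, through phases with a slowly growing tolerance. Our restart scheme is related to that idea, to cost scaling [16] and to iterative refinement [17]. To our knowledge, these works do not give line-by-line and bus-by-bus guarantees for general convex problems with short messages.

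*Statement of contributions:* We work with feasible convex problems with compact local sets and pairwise equality constraints, and we assume exact local solves and reliable real-valued messages.

Our first contribution concerns the penalties. We show that constant penalties chosen from the network alone can cost order $\sqrt N$ iterations. We then give a price-dependent rule under which, for any acyclic orientation, the averaged iterates satisfy every constraint to within $\varepsilon$ and exceed the optimal cost by at most $\eta$ after $O(\varepsilon^{-1}\log(mC/\eta))$ iterations.

Our second and main contribution is a restart scheme that also computes supporting prices. Each stage halves a bound on the total lost opportunity cost, although the problem need not be strongly convex or even have Lagrange multipliers. After $O(\varepsilon^{-1}\log(C/\eta)\log(mC/\eta))$ rounds, each bus can verify from its own data and messages that its lines match to within $\varepsilon$ and that its decision is $\eta$-optimal at the prices.

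Our third contribution is a pair of lower bounds for all distributed algorithms. For $\varepsilon\ge N^{-1/2}$ and $m$, $C/\eta$ polynomial in $N$, they show that the first result is optimal up to a constant and the second up to one logarithmic factor.

*Organization:* Section II collects background material and Section III states the problem. Section IV develops the price-dependent penalties. Section V treats the computation of prices. Section VI proves the lower bounds, and Section VII concludes. Two scalar lemmas are in the Appendix.

## II. Preliminaries

This section fixes notation and recalls the facts used later.

### A. Notation

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product and $W\succeq0$ for a positive semidefinite Hermitian matrix. The conjugate of a complex number $z$ is $z^*$. A bar over an iterate denotes its time average.

### B. Graphs and Distributed Algorithms

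An *orientation* gives each edge a *tail* and a *head*. It is *acyclic* if it has no directed cycle. A network is *radial* if its graph is a tree. The *girth* of a graph is the length of its shortest cycle. By a theorem of Erdős and Sachs [18], for each $g\ge3$ there is a 3-regular graph with girth at least $g$ and at most $2^{g+1}$ vertices.

In one *round*, each bus computes and then exchanges messages with its neighbors. The lower bounds allow messages of any length, unlimited computation, identifiers and randomness. They use only the fact that, after $T$ rounds, the distribution of the output of a bus is determined by the data within distance $T$ of it [19].

### C. Optimality in Convex Optimization

Let $X$ be convex, let $\phi$ be convex on $X$, and let $\psi$ be differentiable. If $x$ minimizes $\phi+\psi$ over $X$, then
$$x\in\operatorname*{argmin}_{y\in X}\ \phi(y)+\langle\nabla\psi(x),y\rangle. \tag{1}$$
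To see this, compare $x$ with $x+t(y-x)$, use the convexity of $\phi$, and let $t\downarrow0$.

## III. Problem Formulation

We first recall the distributed relaxation of OPF in [1] and then state the general problem that contains it.

Consider a network with $N$ buses and admittance matrix $Y$. Bus $i$ holds a matrix $W_i\succeq0$, indexed by itself and its neighbors, whose entry $W_i(l,k)$ stands for the voltage product $V_lV_k^*$. Its net complex power injection is $\sum_k Y_{ik}^*W_i(i,k)$. The limits on injections, voltages and voltage differences are linear in $W_i$, and the generation cost is convex in $W_i$. We add the redundant bounds $W_i(k,k)\le V_{\max}^2$, which make each local set compact. On each line $\{i,k\}$, the two buses must agree on four real quantities:
$$W(i,i),\qquad W(k,k),\qquad \operatorname{Re}W(i,k),\qquad \operatorname{Im}W(i,k).$$
After division by $V_{\max}^2$, these lie in $[-1,1]$.

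The relaxation is therefore an instance of
$$
\textbf{(P)}\qquad \min_{x_i\in X_i}\ f(x)=\sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad r_e(x):=a_e(x_i)-b_e(x_k)=0,\quad e=1,\dots,m .
$$
Here constraint $e$ belongs to a line with tail $i$ and head $k$, and $a_e,b_e$ are real affine functions. We call $r_e$ the *mismatch*. Let $\mathcal T_i$ and $\mathcal H_i$ be the sets of constraints with tail $i$ and with head $i$, respectively, and let $X=\prod_iX_i$.

**Assumption 1 (Problem data).** Each $X_i$ is a compact convex subset of a Euclidean space, and each $f_i$ is convex and continuous on it. On these sets, $|a_e|\le1$ and $|b_e|\le1$. Problem (P) is feasible.

Let $x^\star$ be an optimizer and $f^\star=f(x^\star)$. Let $C$ satisfy
$$C\ \ge\ f^\star-\min_{x\in X} f(x).$$
The sum of the cost ranges of the buses is one such bound. The only global quantities that the buses need are $C$, the tolerances, and $m$ or an upper bound on it. Throughout, $0<\varepsilon\le1/2$ and $0<\eta\le C/2$.

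For prices $p\in\mathbb R^m$, define
$$
L_i(x_i,p)=f_i(x_i)+\sum_{e\in\mathcal T_i}p_ea_e(x_i)-\sum_{e\in\mathcal H_i}p_eb_e(x_i),
\qquad
\Gamma_i(x_i,p)=L_i(x_i,p)-\min_{X_i}L_i(\cdot,p).
$$
The sum $L=\sum_iL_i=f+\langle p,r\rangle$ is the Lagrangian. The quantity $\Gamma_i\ge0$ is the *lost opportunity cost* of bus $i$, that is, what it would gain by changing its decision at the given prices. We write $\Gamma=\sum_i\Gamma_i$.

A point $x\in X$ is an *$(\varepsilon,\eta)$-solution* if
$$\max_e|r_e(x)|\le\varepsilon\qquad\text{and}\qquad f(x)\le f^\star+\eta .$$
A pair $(x,p)$ is an *$(\varepsilon,\eta)$-equilibrium* if, in addition, $\Gamma(x,p)\le\eta$.

The second notion is more demanding. In a solution, savings obtained from small mismatches on many lines can hide a poor dispatch elsewhere. The terms $\Gamma_i$ cannot offset one another, and each bus can evaluate its own. Our objective is to compute both objects in few rounds, with each bus obtaining its own $x_i$ and the prices of its own lines.

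## IV. The Scheduled-Asynchronous Algorithm with Price-Dependent Penalties

We first explain why constant penalties are slow and derive a replacement. We then analyze its convergence.

### A. Rationale for Algorithm Design

Write $a_e^t=a_e(x_i^t)$ and $b_e^t=b_e(x_k^t)$ for the values at iteration $t$. In the algorithm of [1], constraint $e$ has a constant penalty $\rho_e$ and a multiplier $q_e$. The tail moves first and adds $q_e^{t-1}a_e+\frac{\rho_e}2(a_e-b_e^{t-1})^2$ to its local cost. The head then adds $-q_e^{t-1}b_e+\frac{\rho_e}2(a_e^t-b_e)^2$ to its own. Finally, $q_e^t=q_e^{t-1}+\rho_e(a_e^t-b_e^t)$.

Set $\alpha_e^t=q_e^t/\rho_e+b_e^t$ and $\Phi_e(\alpha)=\rho_e\alpha^2/2$. The same iteration then reads
$$
\alpha_e^t=\alpha_e^{t-1}+a_e^t-b_e^{t-1},\qquad g_e^t=\Phi_e'(\alpha_e^t),\qquad \rho_e^t=\Phi_e''(\alpha_e^t), \tag{2}
$$
$$
\begin{aligned}
x_i^t\in\operatorname*{argmin}_{x_i\in X_i}\ f_i(x_i)&+\sum_{e\in\mathcal T_i}\Big(g_e^{t-1}a_e(x_i)+\frac{\rho_e^{t-1}}2\big(a_e(x_i)-2b_e^{t-1}\big)^2\Big)\\
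&+\sum_{e\in\mathcal H_i}\Big(-g_e^tb_e(x_i)+\frac{\rho_e^t}2b_e(x_i)^2\Big).
\end{aligned}\tag{3}
$$
In this form the iteration makes sense for any smooth *potential* $\Phi_e$ with $\Phi_e''>0$. Define the tail and head prices
$$
\pi_e^t=g_e^{t-1}+\rho_e^{t-1}(a_e^t-2b_e^{t-1}),\qquad q_e^t=g_e^t-\rho_e^tb_e^t. \tag{4}
$$
By (1), each bus is optimal at the prices it sees:
$$
x_i^t\in\operatorname*{argmin}_{x_i\in X_i}\ f_i(x_i)+\sum_{e\in\mathcal T_i}\pi_e^ta_e(x_i)-\sum_{e\in\mathcal H_i}q_e^tb_e(x_i). \tag{5}
$$

With a quadratic potential, prices grow at most linearly in time. A single bus therefore needs a long time to move the rest of the network.

**Proposition IV.1 (Constant penalties are slow).** *Fix a connected network with $N\ge2$ buses and diameter $d$, an acyclic orientation, and a constant penalty $\rho_e>0$ for each line. There is a bus $j$ with the following property. Take $f=0$, $X_j=\{1\}$, $X_i=[0,1]$ for $i\ne j$, and the constraint $x_i=x_k$ on each line. Start the algorithm of [1] from $q^0=0$, $x_j^0=1$ and $x_i^0=0$ for $i\neq j$. Then every convex combination of the iterates $x^t$, $1\le t\le\sqrt N/5$, has a mismatch of size at least $1/(2d)$ on some line.*

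*Proof.* Let $R=\sum_e\rho_e$. Choose $j$ so that the sum $M$ of the penalties on its lines is at most $2R/N$. Define
$$E^t=\sum_e\frac{\rho_e}2\Big((q_e^t/\rho_e)^2+(b_e^t)^2\Big),$$
so that $E^0\le M/2$. Lemma A.1, with the quadratic potential and $w=0$, gives
$$E^t-E^{t-1}\le\sum_e(\pi_e^ta_e^t-q_e^tb_e^t)=\sum_i\Big(\sum_{e\in\mathcal T_i}\pi_e^t-\sum_{e\in\mathcal H_i}q_e^t\Big)x_i^t .$$
For $i\ne j$ the summand is nonpositive by (5), because $0\in X_i$. All values lie in $[0,1]$, so $|\pi_e^t|$ and $|q_e^t|$ are at most $\rho_et$. The summand of $j$ is therefore at most $Mt$. It follows that $E^t\le\frac32Mt^2$ for $t\ge1$, and hence
$$\sum_e\rho_e(b_e^t)^2\le 6Rt^2/N\le R/4\qquad\text{for }1\le t\le\sqrt N/5 .$$
By convexity, the bound $R/4$ also holds for any convex combination $\hat x$ of these iterates. Thus $\hat x_k\le1/2$ for some bus $k$, while $\hat x_j=1$. The two buses are joined by a path with at most $d$ lines. ∎

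On a balanced binary tree, the worst mismatch thus stays at or above $1/(4\log_2N)$ for $\lfloor\sqrt N/5\rfloor$ iterations. This happens even though zero is an optimal multiplier.

We remove this obstacle by letting prices grow geometrically. For weights $\mu_e>0$, take
$$\Phi_e(\alpha)=\mu_e\cosh(\alpha/10). \tag{6}$$
Then $\rho_e^t=\sqrt{(\mu_e/100)^2+(g_e^t/10)^2}$, so a large price comes with a proportionally large penalty. The local problem (3) is still the local cost plus a convex quadratic.

**Algorithm 1 (Scheduled-asynchronous algorithm with price-dependent penalties).**

*Requires:* an acyclic orientation, weights $\mu_e>0$ and a horizon $n$.

1. Initialize $\alpha_e^0=b_e^0=0$. Both ends of $e$ keep $\alpha_e$ up to date using (2) and (6).
2. For $t=1,\dots,n$, every bus $i$:
   - waits for $a_e^t$, $e\in\mathcal H_i$, and for $b_e^{t-1}$, $e\in\mathcal T_i$;
   - computes $x_i^t$ from (3);
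   - sends $a_e^t$, $e\in\mathcal T_i$, and $b_e^t$, $e\in\mathcal H_i$, across the corresponding lines.
3. Output $\bar x_i=\frac1n\sum_{t=1}^n x_i^t$ and $\bar\pi_e=\frac1n\sum_{t=1}^n\pi_e^t$.

As in [1], acyclicity rules out deadlock and no common clock is needed. Both ends of $e$ can compute $\bar\pi_e$ from (4).

### B. Convergence Analysis

All our upper bounds follow from inequality (7) below. We allow shared quantities in $[-2,2]$ to leave room for the slack variables of Section V.

**Theorem IV.2 (Convergence of Algorithm 1).** *Assume that*

1. *each $X_i$ is nonempty, compact and convex, and each $f_i$ is convex and continuous;*
2. *$|a_e|\le2$ and $|b_e|\le2$ on the local sets;*
3. *the orientation is acyclic.*

*Then, for every $n\ge1$ and every $y\in X$,*
$$
f(\bar x)+\frac1{4n}\sum_e\mu_e\exp\!\Big(\frac{n|r_e(\bar x)|}{10}\Big)\ \le\ f(y)+\langle\bar\pi,r(y)\rangle+\frac1n\sum_e\mu_e. \tag{7}
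$$
*If (P) is feasible and $M=\sum_e\mu_e$, then*
$$
f(\bar x)\le f^\star+\frac Mn,\qquad |r_e(\bar x)|\le\frac{10}n\ln\frac{4(M+nC)}{\mu_e}\quad\text{for all }e. \tag{8}
$$
*In particular, $\bar x$ is then an $(\varepsilon,\eta)$-solution for*
$$n=\Big\lceil\frac{10}\varepsilon\ln\big(4m(1+C/\eta)\big)\Big\rceil,\qquad \mu_e=\frac{n\eta}m .$$

*Proof.* Fix $y\in X$ and let $w_e=b_e(y_k)$, so that $a_e(y_i)=w_e+r_e(y)$.

*Local optimality.* Compare $x_i^t$ with $y_i$ in (5) and sum over the buses. This gives
$$
f(x^t)+\sum_e\Big(\pi_e^t(a_e^t-w_e)-q_e^t(b_e^t-w_e)\Big)\le f(y)+\langle\pi^t,r(y)\rangle. \tag{9}
$$

*Energy of a constraint.* Define
$$E_e^t=\Phi_e(\alpha_e^t)-g_e^tb_e^t+\rho_e^tb_e^t(b_e^t-w_e).$$
By Lemma A.2(i), the summand of $e$ in (9) is at least $E_e^t-E_e^{t-1}$. Average (9) over $t$, and use the convexity of $f$ and $E_e^0=\mu_e$. We obtain
$$f(\bar x)+\frac1n\sum_e(E_e^n-\mu_e)\le f(y)+\langle\bar\pi,r(y)\rangle .$$

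*From energy to mismatch.* By (2),
$$\alpha_e^n-b_e^n=\sum_{t=1}^n(a_e^t-b_e^t)=n\,r_e(\bar x).$$
Lemma A.2(ii) then gives $E_e^n\ge\frac{\mu_e}4\exp(n|r_e(\bar x)|/10)$, which proves (7).

For (8), take $y=x^\star$. Dropping the exponentials gives the cost bound. Keeping one of them and using $f(\bar x)\ge f^\star-C$ gives the mismatch bound. The last claim follows by substitution. ∎

On the tree instance of Proposition IV.1, Algorithm 1 gets below the mismatch $1/(4\log_2N)$ in $O(\log^2N)$ iterations.

An iteration can take many rounds if the orientation has long directed paths. The next result shows that one can avoid searching for a good orientation.

**Proposition IV.3 (From iterations to rounds).** *Under conditions 1 and 2 of Theorem IV.2, and for any assignment of tails and heads, the buses can compute $\bar x\in X$ and $\bar\pi$ satisfying (7) in $2n$ rounds. Each round uses one local solve and one real number per constraint in each direction.*

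*Proof.* Replace constraint $e$ by $a_e(x_i)=v_e$ and $b_e(x_k)=v_e$. Here $v_e\in[-2,2]$ belongs to a virtual agent with zero cost, which is the head of both new constraints. Give each of them the weight $\mu_e$. This orientation is acyclic. All real buses update in parallel, and after one exchange both ends of a line can simulate its virtual agents. An iteration thus takes one round.

Run $2n$ iterations. Let $r_e',r_e''$ be the two averaged mismatches, so that $r_e(\bar x)=r_e'-r_e''$. Let $\bar\pi_e$ be the output price of the first constraint. Apply (7) to the enlarged problem at the point given by $y$ and $v_e=b_e(y_k)$. The right-hand side equals that of (7) for the original problem. On the left-hand side,
$$\frac{\mu_e}{8n}\Big(e^{2n|r_e'|/10}+e^{2n|r_e''|/10}\Big)\ge\frac{\mu_e}{4n}e^{n|r_e(\bar x)|/10}$$
by the inequality between arithmetic and geometric means. ∎

**Remark IV.4 (Networks of polynomial growth).** Take $\mu_e=1$ and suppose that the cost ranges of the buses are uniformly bounded. After $T=2n$ rounds, the mismatch on a line is the same as for the problem restricted to the ball of radius $T+1$ around it. That restricted problem is feasible, so (8) applies to it. If the numbers of buses and constraints in a ball are bounded by a fixed polynomial in its radius, every mismatch is $O(\log T/T)$, independently of $N$. □

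## V. Distributed Price Computation

Theorem IV.2 does not say that the buses are nearly optimal at the prices $\bar\pi$. Indeed, (7) only bounds $\Gamma(\bar x,\bar\pi)$ up to the term $\langle\bar\pi,r(\bar x)\rangle$, in which large prices multiply small mismatches. This section obtains an equilibrium by restarting Algorithm 1.

### A. Design of the Restart Scheme

Suppose that the current point has mismatch $c$ and total lost opportunity cost at most $G$ at prices $p$. Accept $c$ as the new right-hand side of the constraints, and use the lost opportunity cost as the new objective. The current point is feasible for this problem and has cost at most $G$. The problem thus has the same form as (P), with $G$ in place of $C$.

We will show that solving a softened version of it to constant relative accuracy halves $G$. Each stage adds some mismatch. To limit the accumulation, constraints that have already drifted receive exponentially larger weights.

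To keep the guarantee on the original cost, we also give the head of each constraint a slack $u_e\in[-\varepsilon/2,\varepsilon/2]$. For $\xi=(x,u)$, write
$$s(\xi)=r(x)-u,\qquad \tilde L(\xi,p)=f(x)+\langle p,s(\xi)\rangle,\qquad \tilde\Gamma(\xi,p)=\tilde L(\xi,p)-\min_{\xi'}\tilde L(\xi',p).$$
The minimization separates over $x$ and $u$, so $\tilde\Gamma(\xi,p)\ge\Gamma(x,p)$. Set
$$
K=\Big\lceil\log_2\frac C\eta\Big\rceil,\qquad n=\Big\lceil\frac{120}\varepsilon\ln(21^Km)\Big\rceil,\qquad G_j=2^{1-j}C,\qquad Z_j=21^{j-1}m. \tag{10}
$$

**Algorithm 2 (Restart scheme).**

1. Initialize $p=0$ and $c=0$.
2. For $j=1,\dots,K$:
   - Define
   $$\nu_e=\frac{G_j}{4Z_j}\exp\Big(\frac{n|c_e|}{60}\Big),\qquad \varphi(z)=\sum_e\frac{\nu_e}4\exp\Big(\frac{n|z_e|}{50}\Big).$$
   - Run $n$ iterations of Algorithm 1, with weights $\mu_e=n\nu_e$, on
   $$\min_{\xi,\ |z_e|\le\varepsilon/2}\ \tilde L(\xi,p)+\varphi(z)\quad\text{s.t.}\quad a_e(x_i)=b_e(x_k)+u_e+z_e+c_e\ \ \text{for all }e, \tag{11}$$
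   where $z_e$ belongs to the head of $e$. Call the output $(\bar\xi,\bar z,\bar\pi)$, with $\bar\xi=(\bar x,\bar u)$.
   - Update $p\leftarrow p+\bar\pi$ and $c\leftarrow s(\bar\xi)$.
3. Output the last $\bar x$ and $p$.

The objective of (11) is a sum of local convex costs. Each head appends $b_e(\bar x_k)+\bar u_e$ to its last message of a stage, so both ends can update $c_e$ and $p_e$. Buses change stage by counting their own iterations, and no network-wide quantity is ever computed.

### B. Convergence Analysis

**Theorem V.1 (Convergence of Algorithm 2).** *Under Assumption 1, and for any acyclic orientation, Algorithm 2 outputs an $(\varepsilon,\eta)$-equilibrium after*
$$Kn=O\Big(\frac1\varepsilon\,\log\frac C\eta\,\log\frac{mC}\eta\Big)$$
*iterations. With the implementation of Proposition IV.3, it does so in $2Kn$ rounds on any network.*

*Proof.* We prove by induction that, before stage $j$, for $j=1,\dots,K+1$, there is an admissible point $\xi^\circ$ with
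$$
s(\xi^\circ)=c,\qquad\tilde\Gamma(\xi^\circ,p)\le G_j,\qquad\sum_e\exp(n|c_e|/60)\le Z_j. \tag{12}
$$
For $j=1$, take $\xi^\circ=(x^\star,0)$. The algorithm does not need to know this point. For $j>1$, the point will be the output of the preceding stage.

Assume (12) for some $j\le K$, and write $G=G_j$ and $Z=Z_j$. By (10) and (12),
$$|c_e|\le\frac{60}n\ln Z_{K+1}\le\frac\varepsilon2,\qquad \sum_e\nu_e\le\frac G4. \tag{13}$$
The head quantities in (11) are therefore bounded by $1+3\varepsilon/2\le2$, so (7) applies to (11).

Let $F=\tilde\Gamma(\cdot,p)\ge0$, which differs from $\tilde L(\cdot,p)$ by a constant. Let $d=s(\bar\xi)-c-\bar z$ be the mismatch of the output in (11). The exponential sum in (7) is exactly $\varphi(5d)$. Hence, for all admissible $(\xi,z)$,
$$
F(\bar\xi)+\varphi(\bar z)+\varphi(5d)\ \le\ F(\xi)+\varphi(z)+\langle\bar\pi,s(\xi)-c-z\rangle+\frac G4. \tag{14}
$$
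We use this inequality at three different points.

*Growth of the mismatch.* Take $(\xi,z)=(\xi^\circ,0)$. Since $\varphi(0)\le G/16$, we get $\varphi(\bar z)+\varphi(5d)\le21G/16$. By the definition of $\nu_e$, this says that
$$
\sum_ee^{n|c_e|/60}\Big(e^{n|\bar z_e|/50}+e^{n|d_e|/10}\Big)\le21Z=Z_{j+1}. \tag{15}
$$
The new offset is $c^+=c+\bar z+d$, and
$$\frac{n|\bar z_e+d_e|}{60}\le\frac56\cdot\frac{n|\bar z_e|}{50}+\frac16\cdot\frac{n|d_e|}{10}\le\max\Big\{\frac{n|\bar z_e|}{50},\frac{n|d_e|}{10}\Big\}.$$
Thus (15) gives $\sum_e\exp(n|c_e^+|/60)\le Z_{j+1}$.

*Value of the residual mismatch.* Inequality (15) also gives
$$|5d_e|\le\frac{50}n\ln Z_{K+1}\le\frac\varepsilon2 .$$
So $z=5d$ is admissible. Take $(\xi,z)=(\xi^\circ,5d)$ in (14). The terms $\varphi(5d)$ cancel, and the remaining terms on the left are nonnegative. Therefore $5\langle\bar\pi,d\rangle\le G+G/4$, that is,
$$\langle\bar\pi,d\rangle\le G/4. \tag{16}$$

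*Halving of the lost opportunity cost.* Take $z=\bar z$ and an arbitrary $\xi$ in (14). Substitute $c+\bar z=s(\bar\xi)-d$ and use (16) to obtain
$$F(\bar\xi)-F(\xi)+\langle\bar\pi,s(\bar\xi)-s(\xi)\rangle\le\frac G4+\langle\bar\pi,d\rangle\le\frac G2 .$$
The left-hand side equals $\tilde L(\bar\xi,p+\bar\pi)-\tilde L(\xi,p+\bar\pi)$. Maximizing over $\xi$ gives $\tilde\Gamma(\bar\xi,p+\bar\pi)\le G_{j+1}$. This completes the induction.

*Properties of the output.* After stage $K$ we have $s(\bar\xi)=c$ and $\tilde\Gamma(\bar\xi,p)\le2^{-K}C\le\eta$. As in (13), we also have $|c_e|\le\varepsilon/2$. Consequently,
$$|r_e(\bar x)|=|c_e+\bar u_e|\le\varepsilon\qquad\text{and}\qquad\Gamma(\bar x,p)\le\eta .$$
Finally, the point $\xi'=(x^\star,-c)$ is admissible and satisfies $s(\xi')=c=s(\bar\xi)$. Hence
$$f(\bar x)-f^\star=\tilde L(\bar\xi,p)-\tilde L(\xi',p)\le\eta .\qquad∎$$

For OPF with uniformly bounded generator costs, $C=O(N)$ and $m\le 2N^2$. For $\eta\le1$, Theorem V.1 then gives $O(\varepsilon^{-1}\log^2(N/\eta))$ rounds, whatever the diameter, the degrees and the line admittances.

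**Remark V.2 (Primal and dual residuals).** One more local solve turns an equilibrium $(\bar x,p)$ into the usual residual test in the maximum norm. Let bus $i$ minimize $L_i(\cdot,p)$ plus $\eta/\varepsilon^2$ times the sum of the squared deviations of its shared quantities from their values at $\bar x_i$. Since $\Gamma_i\le\eta$, each quantity moves by at most $\varepsilon$. By (1), the new decision is exactly optimal at prices that differ from $p$ by at most $2\eta/\varepsilon$ in each entry. Every mismatch is at most $3\varepsilon$. The number of rounds thus depends only polylogarithmically on the dual tolerance. □

## VI. Lower Bounds for Distributed Algorithms

We now show that the logarithms of both $N$ and $C/\eta$ are unavoidable. The first bound concerns OPF itself and holds for instances whose nonconvex AC equations are feasible.

**Theorem VI.1 (Dependence on network size).** *Let $\varepsilon\le1/4$ and $N\ge48/\varepsilon$. Suppose that a $T$-round algorithm outputs $x\in X$ with $\mathbb E|r_e(x)|\le\varepsilon$ for all $e$, on every AC-feasible OPF instance with zero cost on a radial network with at most $N$ buses and maximum degree three. Then*
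$$T\ge\frac1{16\varepsilon}\log_2\frac{\varepsilon N}{48}.$$
*The same bound holds if the radial networks are replaced by one suitable meshed network, with at most $N$ buses and maximum degree three, whose topology is known to all buses.*

*Proof.* Set $\ell=\lfloor1/(4\varepsilon)\rfloor$ and $h=\lfloor\log_4(N/(12\ell))\rfloor\ge2$. Then $\ell\ge1/(8\varepsilon)$ and $h-1\ge\log_4(\varepsilon N/48)$. It therefore suffices to rule out $T<(h-1)\ell$.

*An infeasible reference instance.* Take a connected 3-regular graph $H$ with girth at least $2h+2$ and $J\le8\cdot4^h$ vertices, which we call junctions. Replace each edge by a path of $\ell$ lines. The resulting network has $3J\ell/2$ lines and at most $3J\ell/2\le N$ buses.

Make all lines lossless with unit reactance, and fix all voltage magnitudes at one. Make the limits on reactive power and voltage differences vacuous. Each junction consumes active power $1/2$, and every other bus has zero active injection. The net active injection of bus $i$ is $\sum_{k\ne i}\operatorname{Im}W_i(i,k)$. Summing over $i$ shows that every $x\in X$ satisfies
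$$\sum_{\text{lines }(i,k)}\big(\operatorname{Im}W_i(i,k)-\operatorname{Im}W_k(i,k)\big)=-\frac J2 .$$
Hence every $x\in X$ has a mismatch of size at least $1/(3\ell)>\varepsilon$.

*Feasible instances that look the same locally.* For each line $\lambda$, pick a junction $o$ at one end of its path. By the girth condition, the buses within distance $h\ell$ of $o$ induce a tree. Form an instance $I_\lambda$ by making every bus at distance at least $h\ell$ from $o$ a generator, with net active injection free in $[-3,3]$. For the radial claim, also delete all buses outside the tree.

This instance is AC-feasible. Let each of the three branches deliver $1/6$ to $o$. A junction inside the tree that sends $P\le1/2$ toward $o$ draws $(P+1/2)/2\le1/2$ from each of its two children. The leaves supply these flows. Phase differences equal to the arcsines of the flows realize them on the tree. The phases outside the tree can be arbitrary.

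*Indistinguishability.* Suppose that $T<(h-1)\ell$. Both ends of $\lambda$ are within distance $\ell$ of $o$. So within distance $T$ they see the same data in $I_\lambda$ as in the reference instance. The expected output of bus $i$ is therefore the same in all instances $I_\lambda$ with $\lambda$ incident to $i$. Call it $\hat x_i$.

By convexity, $\hat x_i$ belongs to the local set of the reference instance. The mismatches are affine, so the guarantee on $I_\lambda$ gives $|r_e(\hat x)|\le\varepsilon$ for every constraint $e$ of $\lambda$. This holds for every line, which contradicts the first step. ∎

**Theorem VI.2 (Dependence on price accuracy).** *Let $\varepsilon\le1/4$, $\eta<1/2$ and*
$$\ell=\Big\lceil\frac1{4\varepsilon}\ln\frac1{2\eta}\Big\rceil .$$
*There are two instances of (P) on a path with $\ell$ lines, both satisfying Assumption 1 with $C=1$, such that any algorithm that finds an $(\varepsilon,\eta)$-equilibrium of each with probability greater than $1/2$ needs at least $\ell$ rounds.*

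*Proof.* Number the buses $0,\dots,\ell$ and let $\beta=1-2\varepsilon$. Take $X_i=[-1,1]$ for $i<\ell$ and $X_\ell=\{0\}$. Constraint $i$ is $x_{i-1}=\beta x_i$. The only cost is $f_0(x_0)=-\sigma x_0$, where $\sigma\in\{-1,1\}$ distinguishes the two instances.

Let $(x,p)$ be an $(\varepsilon,\eta)$-equilibrium. Since $|x_{i-1}|\le\beta|x_i|+\varepsilon$, backward induction gives $|x_i|\le1/2$ for all $i$. Put $d_0=p_1-\sigma$ and $d_i=p_{i+1}-\beta p_i$ for $0<i<\ell$. Then
$$\Gamma_i=d_ix_i+|d_i|\ge|d_i|/2\qquad\text{for }0\le i<\ell,$$
so $\sum_i|d_i|\le2\eta$. It follows that $|p_\ell-\sigma\beta^{\ell-1}|\le2\eta$.

On the other hand, $\beta^{\ell-1}\ge e^{-4\varepsilon(\ell-1)}>2\eta$. Thus the price $p_\ell$ held by bus $\ell$ has the sign of $\sigma$. With fewer than $\ell$ rounds, the distribution of that price does not depend on $\sigma$, so the algorithm cannot succeed with probability greater than $1/2$ on both instances. ∎

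For $\varepsilon\ge N^{-1/2}$ and $m$, $C/\eta$ polynomial in $N$, Theorem IV.2, Proposition IV.3 and Theorem VI.1 show that the worst-case round complexity of an $(\varepsilon,\eta)$-solution is $\Theta(\varepsilon^{-1}\log N)$, provided $\varepsilon\le1/4$ as in Theorem VI.1. In the same regime, Theorem V.1 is within a factor $O(\log(C/\eta))$ of optimal.

## VII. Conclusions

We have shown that line-by-line and bus-by-bus accuracy for convexified OPF can be reached in a number of rounds polylogarithmic in the network size. Tying each penalty to its price replaces the $\sqrt N$ delay of constant penalties by a logarithm, which no distributed algorithm can avoid. Restarting the method produces supporting prices whose error decreases geometrically over the stages.

The results concern the convex relaxation and allow a mismatch $\varepsilon$ on each line. They assume exact arithmetic and reliable messages. We have not optimized the constants or tested the algorithms numerically. It remains open whether the extra factor $\log(C/\eta)$ in Theorem V.1 is necessary, and whether similar guarantees survive packet losses and continuously varying loads.

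## Appendix

### Auxiliary Results for the Proofs of Proposition IV.1 and Theorem IV.2

We consider one constraint during one iteration and drop the indices. The state moves from $(\alpha,b)$ to $(\alpha^+,b^+)$, and the new tail value is $a$. By (2), $\delta:=\alpha^+-\alpha=a-b$. Let $g,\rho$ be the values of $\Phi',\Phi''$ at $\alpha$, and let $g^+,\rho^+$ be their values at $\alpha^+$. The prices (4) are
$$\pi=g+\rho(\delta-b),\qquad q^+=g^+-\rho^+b^+ .$$
For $w\in\mathbb R$, let
$$E=\Phi(\alpha)-gb+\rho b(b-w),$$
and define $E^+$ in the same way at the new state.

The first lemma shows that the change of penalty leaves no error of first order in $\delta$. This is the reason for writing the iteration in the form (2)–(3).

**Lemma A.1.** *For any twice differentiable $\Phi$,*
$$\pi(a-w)-q^+(b^+-w)=E^+-E+\rho\delta^2-D+wD', \tag{A.1}$$
*where $D=\Phi(\alpha^+)-\Phi(\alpha)-g\delta$ and $D'=g^+-g-\rho\delta$. For $\Phi(\alpha)=\rho\alpha^2/2$ and $w=0$, one has $E=\frac\rho2\big((\alpha-b)^2+b^2\big)$ and $\rho\delta^2-D=\rho\delta^2/2\ge0$.*

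*Proof.* Since $a=b+\delta$,
$$
\begin{aligned}
\pi a&=gb+g\delta+\rho(\delta^2-b^2),\\
-q^+b^+&=-g^+b^++\rho^+(b^+)^2,\\
w(q^+-\pi)&=wD'-w\rho^+b^++w\rho b .
\end{aligned}
$$
The three left-hand sides add up to the left-hand side of (A.1). Subtracting $E^+-E$ from the sum of the right-hand sides leaves
$$g\delta+\rho\delta^2-\Phi(\alpha^+)+\Phi(\alpha)+wD'=\rho\delta^2-D+wD' .$$
The quadratic case follows by substitution. ∎

**Lemma A.2.** *Let $\Phi(\alpha)=\mu\cosh(\alpha/10)$ and let $a,b,b^+,w\in[-2,2]$. Then*

*(i) $\pi(a-w)-q^+(b^+-w)\ge E^+-E$;*

*(ii) $E\ge\frac\mu4\exp(|\alpha-b|/10)$.*

*Proof.* (i) Taylor's formula gives
$$D=\delta^2\int_0^1(1-t)\,\Phi''(\alpha+t\delta)\,dt,\qquad D'=\delta^2\int_0^1(1-t)\,\Phi'''(\alpha+t\delta)\,dt .$$
Since $|\Phi'''|\le\Phi''/10$, we have $|D'|\le D/10$. The same inequality and $|\delta|\le4$ give $\Phi''(\alpha+t\delta)\le e^{2/5}\rho\le\frac32\rho$, so $D\le\frac34\rho\delta^2$. Therefore
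$$\rho\delta^2-D+wD'\ge\rho\delta^2-\tfrac65D\ge\tfrac1{10}\rho\delta^2\ge0,$$
and the claim follows from (A.1).

(ii) We have $|g|\le\Phi(\alpha)/10$, $\rho=\Phi(\alpha)/100$ and $b(b-w)\ge-w^2/4\ge-1$. Hence $E\ge0.79\,\Phi(\alpha)$. Moreover,
$$\Phi(\alpha)\ge\frac\mu2e^{|\alpha|/10}\ge\frac\mu2e^{-1/5}e^{|\alpha-b|/10}.$$
The claim follows because $0.79\,e^{-1/5}/2>1/4$. ∎
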